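# Four Thirds: The Limit of Composing Mirror Maps with Spectral Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing a steepest descent step with a mirror map is a recent recipe for adding a sparsity bias to a stable optimizer. We ask which mirror geometries can be attached to a *matrix* optimizer in this way without losing descent. For spectral descent, the idealized Muon step, we give the exact answer on the Schatten scale. Some mirror map with Schatten-$r$ bias can be applied after the step if and only if $4/3\le r\le 2$, and before it if and only if $2\le r\le 4$. Outside these ranges, every mirror map with that bias destabilizes the minimizer of some strongly convex quadratic. The nuclear norm cannot even be approximated: the best possible distortion on $n\times n$ matrices has order $n^{1/4}$. For Schatten-$p$ descent with $p>2$, the barrier moves to $(4p-4)/(3p-2)$. We prove that it is attained for $p\le 7/3$, for $p=4$, and for $p\ge 48$.

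## 1 Introduction

Steepest descent takes its geometry from a norm, and mirror descent takes it from a convex potential. Jacobs, Jain and Burkholz [1] regard both as operators and compose them. They show that the entropy mirror map, applied after an $L_p$ steepest step, replaces the bias of that step by an $L_1$ bias. This motivates their optimizer HORST. They name the extension to spectral descent as a future direction.

Their construction benefits from a special feature of vectors. A separable mirror map and an $L_p$ step both preserve the sign of each gradient coordinate, so their composition always points downhill. For matrices this argument is unavailable, because the steepest step acts in the singular basis of the gradient while a spectral mirror map acts in that of the weights. We therefore ask:

> *Which implicit biases can a mirror map have if its composition with a matrix steepest step is still a descent method?*

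Failure of one mirror map would not answer this, since many potentials share the same bias. We rule out all potentials with a given bias at once, without assuming separability or symmetry. The obstruction comes from rotations of the singular vectors. Under spectral descent it prevents a mirror map from separating singular values faster than a cubic does. The cubic itself is admissible, and its dual exponent is $4/3$.

| Steepest step | Mirror map applied second | Mirror map applied first |
|---|---|---|
| Frobenius ($p=2$) | every $r$ | every $r$ |
| Schatten-4 | $6/5\le r\le 2$ | $2\le r\le 6$ |
| Spectral ($p=\infty$) | $4/3\le r\le 2$ | $2\le r\le 4$ |

*Table 1: Exact ranges of Schatten-$r$ mirror geometries compatible with descent.*

**Contributions:**

- We show that a composition descends exactly when it keeps the minimizer of every strongly convex quadratic stable (Lemma 4.1).
- We prove that signed matrix powers are accretive in Schatten norms for the ranges of exponents in Theorem 4.3.
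- We establish a barrier for every $p\ne2$. It is exact for Muon and for two intervals of $p$, as well as for $p=4$ (Theorem 4.4).
- We bound how closely any admissible geometry can approximate the nuclear norm, with the sharp order for Muon (Theorem 4.5).

## 2 Related work

**Steepest descent and composition.** Muon [2] approximates steepest descent in the spectral norm. The margin bias of Schatten-norm descent is studied in [3]. Operator composition comes from [1], which builds on the steepest mirror flows of [4]. The closest negative result we know is that of Smirnova and Kravatskiy [5], who show that entrywise sign compression can turn a Muon step into an ascent direction. Their examples concern particular update rules. Our lower bounds cover all mirror maps and come with matching constructions.

**Mirror descent and horizons.** The margin bias of homogeneous mirror maps is established in [6] and extended to normalized momentum in [7]. Pesme, Dragomir and Flammarion [8] describe the bias of mirror flow through the *horizon* of its potential. We use this notion throughout. The spectral hyperbolic entropy is from [9].

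**Accretivity and trace inequalities.** Our descent condition is accretivity in the sense of Lumer and Phillips [10]. For fixed real Schur multipliers in the operator norm, the corresponding semigroups were described by Arhancet [11]. Ando, Hiai and Okubo [12] proved that positive semidefinite matrices satisfy
$$|\operatorname{tr}(X^sY^tX^{1-s}Y^{1-t})|\le\operatorname{tr}(XY)\qquad(\tfrac12\le s,t\le1,\ s+t\le\tfrac32).\tag{1}$$
Counterexamples at some larger exponents appear in [13, 14]. Our barrier corresponds to the line $s+t=3/2$, and Lemma C.2(iii) is a version of (1) with signs and complex exponents. Inequality (1) controls only the leading off-diagonal terms of our problem. For the rest we use analytic families and Poisson integrals in a strip, a method due to Stein and Hirschman [15, 16].

## 3 Composed matrix operators and their structural properties

Parameters lie in $\mathbb R^{m\times n}$, with $m\ge n\ge4$ unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_p$ for the Schatten norm, and $p'$ for the conjugate exponent. An odd scalar function acts on a matrix through its singular values. Set $f_k(x)=\operatorname{sign}(x)|x|^k$.

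**Optimizer operators.** We use the two classes of [1].

**Definition 3.1** (Steepest operator). For $1\le p\le\infty$, let $S_p(G)=\operatorname{argmax}_{\|U\|_p\le1}\langle G,U\rangle$. For full-rank $G$, the only element of $S_\infty(G)$ is the polar factor of $G$.

**Definition 3.2** (Mirror operator). A *potential* is a superlinear $C^2$ function $R$ with positive definite Hessian. Its mirror operator is $M_R(\Theta)=\nabla^2R(\Theta)^{-1}$.

The map $\nabla R$ is a $C^1$ diffeomorphism. We write $Z=\nabla R(\Theta)$ and $\Theta=F(Z)$, so that $M_R(\Theta)=F'(Z)$. For an objective $\mathcal L$, the compositions $M_RS_p$ and $S_pM_R$ generate the flows
$$\dot\Theta\in-M_R(\Theta)S_p(\nabla\mathcal L(\Theta))\qquad\text{and}\qquad\dot\Theta\in-S_p(M_R(\Theta)\nabla\mathcal L(\Theta)).$$

**Definition 3.3** (Descent). A composition *descends* if, for every parameter $\Theta$ and gradient $G$, each of its velocities $V$ satisfies $\langle G,V\rangle\le0$.

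**Definition 3.4** (Accretivity). A pair $(G,U)$ is *$p$-aligned* if $\langle G,U\rangle=\|G\|_{p'}\|U\|_p$. A linear map $M$ is *$p$-accretive* if $\langle G,MU\rangle\ge0$ for all such pairs. A $C^1$ map is $p$-accretive if its derivative is so at every point.

**Implicit bias.** By the bias of a mirror map we mean the asymptotic shape of its sublevel sets, as in [8].

**Definition 3.5** (Horizon). A norm $N$ is a horizon of $R$ if, for every $\varepsilon>0$ and all sufficiently large $c$, some $\rho$ satisfies
$$\{N\le\rho\}\subset\{R\le c\}\subset\{N\le(1+\varepsilon)\rho\}.$$

The matrix $Z=\nabla R(\Theta)$ is an outer normal to the sublevel set through $\Theta$. Hence $\langle Z,\Theta\rangle\ge\rho N_*(Z)$, where $N_*$ is the dual norm, and
$$\langle Z,\Theta\rangle\ge(1-o(1))\,N_*(Z)N(\Theta)\tag{2}$$
as $\Theta\to\infty$, or equivalently as $Z\to\infty$.

**Example 3.6** (Spectral hyperbolic entropy). The potential with $F(Z)=\sinh(Z)$ is asymptotic to $\|\Theta\|_1\log\|\Theta\|_1$. Its horizon is the nuclear norm.

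**Example 3.7** (Power potentials). For $k\ge1$ and $\alpha>0$, let
$$P_k(Z)=\tfrac12\|Z\|_2^2+\tfrac{\alpha}{k+1}\|Z\|_{k+1}^{k+1},\qquad\nabla P_k(Z)=Z+\alpha f_k(Z).$$
Both $P_k$ and its convex conjugate $P_k^*$ are potentials. They are asymptotic to multiples of $\|\cdot\|_r^r$ with $r=k+1$ and $r=1+1/k$, respectively, so these Schatten norms are their horizons.

## 4 Characterization of composable geometries

**Descent and stability.** We first show what is lost when a composition fails to descend.

**Lemma 4.1** (Proof in Appendix A). *The following are equivalent:*

1. *$M_RS_p$ descends.*
2. *$F$ is $p$-accretive.*
3. *The minimizer of every strongly convex quadratic is Lyapunov stable under the flow.*

*The same holds for $S_pM_R$, with $\nabla R$ in place of $F$.*

**The critical exponent.** For $p\ne2$, define
$$\gamma=\Big|1-\frac2p\Big|,\qquad k_p=1+\frac2\gamma,\qquad r_p=1+\frac1{k_p}.$$
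Thus $r_p=(4p-4)/(3p-2)$ for $2<p<\infty$, and $r_\infty=4/3$.

Call $F$ *equivariant* if $F(O_1ZO_2)=O_1F(Z)O_2$ for all orthogonal $O_1,O_2$. For $y>0$, consider the rectangular diagonal matrix
$$Z_y=\operatorname{diag}(1,-y,y,0,y,\dots,y).$$
Equivariance under signed permutations forces
$$F(tZ_y)=\operatorname{diag}(\theta_1,-\theta_2,\theta_2,0,\theta_2,\dots,\theta_2).$$

**Lemma 4.2** (Proof in Appendix B). *Let $p\ne2$ and $t>0$, and let $F$ be equivariant and $p$-accretive. For $y\ne1$ we have $\theta_1,\theta_2\ge0$. Moreover,*
$$\theta_2\ge c_p\,y^{k_p}\theta_1\quad(0<y<1),\qquad\theta_2\ge c_p'\,y\,\theta_1\quad(y\ge2),$$
*where $c_p=18^{-2/\gamma}$ and $c_p'>0$ depends only on $p$.*

The next result supplies the matching maps.

**Theorem 4.3** (Proof in Appendix C). *In every dimension, $f_k$ is $p$-accretive for all $p$ when $1\le k\le3$. It is $p$-accretive on the whole range $1\le k\le k_p$ if*
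$$0<\gamma\le\tfrac17,\qquad\gamma=\tfrac12,\qquad\text{or}\qquad\tfrac{23}{24}\le\gamma\le1.\tag{3}$$

For $p>2$, condition (3) reads $p\le7/3$, $p=4$, or $48\le p\le\infty$.

**Admissible horizons.** We now remove the equivariance assumption.

**Theorem 4.4.** *Let $p\ne2$ and $1\le r\le\infty$.*

*(a) If $R$ has Schatten-$r$ horizon and $M_RS_p$ descends, then $r_p\le r\le2$.*

*(b) Such an $R$ exists for every $r\in[4/3,2]$. Under (3), it exists for every $r\in[r_p,2]$.*

*Both statements hold for $S_pM_R$ with the conditions imposed on $r'$ instead of $r$. In particular, the exact ranges for spectral descent are $[4/3,2]$ and $[2,4]$.*

*Proof.* (a) By Lemma 4.1, $F$ is $p$-accretive. Average it over Haar measure:
$$\bar F(Z)=\iint O_1^\top F(O_1ZO_2)O_2^\top\,dO_1\,dO_2.$$
The map $\bar F$ is equivariant. It is also $p$-accretive, because orthogonal transformations preserve aligned pairs.

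Suppose that a horizon of $R$ satisfies $\|\cdot\|_r\le N\le\Delta\|\cdot\|_r$. Then (2) gives $\Delta\langle Z,F(Z)\rangle\ge(1-o(1))\|Z\|_{r'}\|F(Z)\|_r$. Averaging and using the triangle inequality, we obtain $\langle Z,\bar F(Z)\rangle>0$ for large $Z$, and
$$\Delta\,\langle Z,\bar F(Z)\rangle\ge(1-o(1))\,\|Z\|_{r'}\|\bar F(Z)\|_r.\tag{4}$$

In the present case $\Delta=1$. As $t\to\infty$, every limit point of $\bar F(tZ_y)/\|\bar F(tZ_y)\|_r$ therefore attains equality in Hölder's inequality against $Z_y$.

If $r=1$ and $y<1$, this gives $\theta_2/\theta_1\to0$, contradicting Lemma 4.2. If $r>1$, it gives $\theta_2/\theta_1\to y^k$ with $k=1/(r-1)$. Letting $y\to0$ in Lemma 4.2 yields $k\le k_p$, and letting $y\to\infty$ yields $k\ge1$.

(b) Take $R=P_k^*$ with $k=1/(r-1)$. Then $F=\mathrm{id}+\alpha f_k$ is $p$-accretive by Theorem 4.3.

For the reverse order, note that (2) is symmetric in $Z$ and $\Theta$. Apply the proof of (a) to $\nabla R$, exchanging $r$ and $r'$. For (b), take $R=P_{r-1}$. $\square$

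Leaving the Schatten scale does not bring the nuclear norm within reach.

**Theorem 4.5.** *Let $p\ne2$, and suppose that $M_RS_p$ descends. If $R$ has a horizon $N$ with $\|\cdot\|_1\le N\le\Delta\|\cdot\|_1$, then*
$$\Delta\ge\tfrac12c_p\,(n-2)^{1-1/r_p}.$$
*Under (3), the value $\Delta=n^{1-1/r_p}$ is achievable. For spectral descent, the optimal distortion is thus $\Theta(n^{1/4})$.*

*Proof.* Apply Lemma 4.2 to $\bar F$ with $y=(n-2)^{-1/(k_p+1)}$. It gives $c_p\theta_1\le(n-2)y\theta_2$. Inequality (4) with $r=1$ then shows, as $t\to\infty$, that
$$(1+o(1))\Delta\ge\frac{\theta_1+(n-2)\theta_2}{\theta_1+(n-2)y\theta_2}\ge\frac{c_p}{(1+c_p)y}.$$
The lower bound follows because $c_p\le1$ and $1/(k_p+1)=1-1/r_p$. For the upper bound, use Theorem 4.4(b) and $N=n^{1-1/r_p}\|\cdot\|_{r_p}$. $\square$

**Implicit bias of the composition.** The horizon is the bias of the mirror map on its own. The following conditional statement translates it into a bias of the composed flow. Let $X_1,\dots,X_K$ be linearly separable data with the labels absorbed, and let $\mathcal L(\Theta)=\sum_ie^{-\langle X_i,\Theta\rangle}$. As in [17], we assume that the normalized gradient converges.

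**Proposition 4.6.** *Let $1<p\le\infty$, and let $R$ have Schatten-$r$ horizon with $1<r<\infty$. Suppose that $G_t=-\nabla\mathcal L(\Theta_t)/\mathcal L(\Theta_t)$ converges along the flow of $M_RS_p$. Put $s=1+(r-1)(p-1)$. Then every limit point of $\Theta_t/\|\Theta_t\|_s$ maximizes $\min_i\langle X_i,\Theta\rangle$ over $\|\Theta\|_s\le1$.*

*Proof.* The limit $\bar G$ is a convex combination of the $X_i$. It is therefore nonzero, and $\|\bar G\|_{s'}$ bounds the optimal margin from above.

We have $\dot Z_t\in S_p(G_t)$, and $S_p$ is upper semicontinuous with convex values. Hence every limit point $\bar Z$ of $Z_t/t$ lies in $S_p(\bar G)$. By (2), the corresponding limit direction $\bar\Theta$ is a positive multiple of $f_{1/(r-1)}(\bar Z)$.

For finite $p$, we have $\bar Z\propto f_{1/(p-1)}(\bar G)$. For $p=\infty$, the map $f_{1/(r-1)}$ preserves $S_\infty(\bar G)$. In both cases $\langle\bar G,\bar\Theta\rangle=\|\bar G\|_{s'}$.

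Finally, the softmax weights have entropy at most $\log K$, so $\langle G_t,\Theta_t\rangle\le\min_i\langle X_i,\Theta_t\rangle+\log K$. Divide by $\|\Theta_t\|_s$ and pass to the limit. $\square$

Under this hypothesis and for $p>2$, descent forces
$$s\ge1+\frac{(p-1)(p-2)}{3p-2}.$$
The bound is $8/5$ at $p=4$ and exceeds $2$ once $p>3+\sqrt5$. For Muon, every admissible Schatten horizon leaves the spectral-norm bias unchanged. In the vector setting of [1], by contrast, the entropy map reaches $s=1$.

## 5 The extremal optimizer

At $p=\infty$ and $p=4$, the extremal map $F$ is a polynomial. Storing the dual variable gives the following scheme.

**Algorithm 1** (Polynomial composition)

> **Require:** initialization $Z_0$, steps $\eta_t$, strength $\alpha>0$, and $(p,j)=(\infty,1)$ or $(4,2)$.
>
> **For** $t=0,1,\dots$:
>
> 1. Set $\Theta_t=Z_t+\alpha Z_t(Z_t^\top Z_t)^j$.
> 2. Set $Z_{t+1}=Z_t-\eta_tU_t$, where $U_t\in S_p(\nabla\mathcal L(\Theta_t))$.

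By Theorem 4.3, the associated flow satisfies
$$\frac d{dt}\mathcal L(\Theta_t)\le-\|\nabla\mathcal L(\Theta_t)\|_{p'}$$
for every $C^1$ objective and every $\alpha$. This is the rate of decrease of the steepest flow alone. By Theorem 4.4 and Lemma 4.1, raising $j$ by one makes some quadratic minimizer unstable, however small $\alpha>0$ is.

## 6 Illustrations

**Spectral entropy can ascend.** For the map of Example 3.6, the failure is already visible on $2\times2$ matrices. Take
$$Z=\begin{pmatrix}6&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad U=\frac15\begin{pmatrix}-3&4\\4&3\end{pmatrix}\in S_\infty(G).$$
Then
$$5\langle G,F'(Z)U\rangle=-3\cosh6+\tfrac83\sinh6+12<-55.$$
The sign persists for $G+\varepsilon U$ with small $\varepsilon>0$, whose unique steepest direction is $U$.

**Entrywise sparsity can fail on one data point.** Let $J$ be the $5\times5$ all-ones matrix, and take the single data point $X=J-\frac12I$. Its polar factor is $U=\frac25J-I$, so the flow of $M_RS_\infty$ is $Z_t=Z_0+tU$. The entries of $U$ with largest modulus are the diagonal entries $-3/5$.

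Let $R$ be any potential whose horizon is the entrywise $L_1$ norm. By (2), every $L_1$-normalized limit direction is diagonal and nonpositive. Its inner product with $X$ is $-1/2$, so the loss diverges from every initialization.

## 7 Conclusion and future work

For matrix parameters, descent restricts which optimizer geometries can be composed. After a spectral step, the admissible Schatten horizons are exactly those in $[4/3,2]$. Every admissible horizon is at least a factor of order $n^{1/4}$ from the nuclear norm.

Two questions remain open. First, the barrier $r_p$ is necessary for every $p\ne2$, but we have proved that it is attained only under (3). We conjecture that it is always attained. Second, we have not removed the convergence hypothesis from Proposition 4.6. No other result uses that hypothesis.

## References

[1] T. Jacobs, R. Jain, R. Burkholz. HORST: Composing optimizer geometries for sparse transformer training. arXiv:2605.21104, 2026.

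[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS, 2025.

[4] T. Jacobs, C. Zhou, R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.

[5] M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.

[6] H. Sun, K. Ahn, C. Thrampoulidis, N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. arXiv:2205.12808, 2022.

[7] Y. Yang, G. Huang, X. Wu, S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.

[8] S. Pesme, R.-A. Dragomir, N. Flammarion. Implicit bias of mirror flow on separable data. arXiv:2406.12763, 2024.

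[9] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.

[10] G. Lumer, R. S. Phillips. Dissipative operators in a Banach space. Pacific J. Math. 11, 1961.

[11] C. Arhancet. On Matsaev's conjecture for contractions on noncommutative $L^p$-spaces. J. Operator Theory 69, 2013.

[12] T. Ando, F. Hiai, K. Okubo. Trace inequalities for multiple products of two matrices. Math. Inequal. Appl. 3, 2000.

[13] L. Plevnik. On a matrix trace inequality due to Ando, Hiai and Okubo. Indian J. Pure Appl. Math. 47, 2016.

[14] E. A. Carlen, E. H. Lieb. A trace inequality of Ando, Hiai and Okubo and a monotonicity property of the Golden–Thompson inequality. arXiv:2203.06136, 2022.

[15] E. M. Stein. Interpolation of linear operators. Trans. Amer. Math. Soc. 83, 1956.

[16] I. I. Hirschman. A convexity theorem for certain groups of transformations. J. Analyse Math. 2, 1952.

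[17] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.

[18] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## A Descent and stability

*Proof of Lemma 4.1.* For $M_RS_p$, statements 1 and 2 agree by definition. For $S_pM_R$, substitute $G'=M_R(\Theta)G$ and use $\langle G,U\rangle=\langle G',\nabla^2R(\Theta)U\rangle$. Descent makes the objective nonincreasing, so statement 1 implies statement 3.

Suppose that descent fails at $\Theta_*$. Then $\langle G',MU\rangle<0$ for some $U\in S_p(G')$, where $M=M_R(\Theta_*)^{\pm1}$ according to the order. We may assume that $S_p(G')=\{U\}$. This is automatic for $1<p<\infty$. Otherwise, choose $U$ to be an extreme point of the face $S_p(G')$. Then $S_p(U)=\{U\}$, and we can replace $G'$ by $G'+\varepsilon U$ for small $\varepsilon>0$.

There is thus a gradient $G_*$ whose only velocity at $\Theta_*$ points strictly uphill. By upper semicontinuity and scale invariance of $S_p$, there are a ball $B$ around $\Theta_*$, an open convex cone $\mathcal K\ni G_*$, and constants $c,C>0$ such that
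$$\langle G_*,V\rangle\ge c,\qquad\|V\|_2\le C$$
for every velocity $V$ with parameter in $B$ and gradient in $\mathcal K$.

Define $\mathcal AV=\langle G_*,V\rangle G_*+\varepsilon V$. For small $\varepsilon>0$, this positive definite map sends all these velocities into $\mathcal K$. Take
$$\mathcal L(\Theta)=\tfrac12\langle\Theta-\Theta_*,\mathcal A(\Theta-\Theta_*)\rangle,$$
and start in $B$ with gradient $G_0\in\mathcal K$. Such points exist arbitrarily close to $\Theta_*$.

While the parameter is in $B$ and the gradient is in $\mathcal K$, the derivative of the gradient lies in $\mathcal K$. The gradient therefore stays in the closed subset $G_0+\overline{\mathcal K}$ of $\mathcal K$ until the parameter leaves $B$. During this time $\langle G_*,\Theta_t\rangle$ increases at rate at least $c$. Hence the parameter does leave $B$, and $\Theta_*$ is unstable. $\square$

## B The barrier

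**Lemma B.1.** *Suppose that entrywise multiplication by $\left(\begin{smallmatrix}a&b\\c&c\end{smallmatrix}\right)$ is $p$-accretive. Then $a,b,c\ge0$, and for $0<s<1$,*
$$(a-b)\,\Gamma(s)\le4b+\frac{4c}s,\qquad\text{where }\Gamma(s)=s^{-\gamma/2}+s^{\gamma/2}-2.$$

*Proof.* For nonnegativity, take $G=U$ to be a matrix unit. Next let
$$O_1=\frac1{\sqrt{1+s}}\begin{pmatrix}\sqrt s&1\\1&-\sqrt s\end{pmatrix},\qquad O_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$
The matrices $G=O_1\operatorname{diag}(1,s^{1/p'})O_2$ and $U=O_1\operatorname{diag}(1,s^{1/p})O_2$ are $p$-aligned. They satisfy
$$(GU^\top)_{11}=\frac{2s}{1+s},\qquad(GU^\top)_{22}=\frac{1+s^2}{1+s},\qquad G_{11}U_{11}=-\frac{s\,\Gamma(s)}{2(1+s)}.$$
Accretivity gives $b(GU^\top)_{11}+c(GU^\top)_{22}+(a-b)G_{11}U_{11}\ge0$. Multiply by $2(1+s)/s$ and use $1+s^2\le2$. $\square$

*Proof of Lemma 4.2.* Let $z_i$ and $\vartheta_i$ be the diagonal entries of $Z=tZ_y$ and of $F(Z)$. Differentiate the equivariance relation along conjugation by a rotation in the $(i,j)$ plane. For $z_i\ne z_j$, this gives
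$$F'(Z)[E_{ij}+E_{ji}]=\frac{\vartheta_i-\vartheta_j}{z_i-z_j}(E_{ij}+E_{ji}).$$

The dilation $\widehat U=\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$ preserves alignment, and so does padding with zeros. Test $F'(Z)$ on dilations of aligned $2\times2$ pairs. These involve only $i\in\{1,2\}$ and $j\in\{3,4\}$. It follows that entrywise multiplication by
$$\begin{pmatrix}(\theta_1-\theta_2)/(1-y)&\theta_1\\\theta_2/y&\theta_2/y\end{pmatrix}$$
is $p$-accretive. In particular, $\theta_1,\theta_2\ge0$.

Let $y<1$. If $\theta_2\ge y\theta_1/2$, the claim holds. Otherwise, in the notation of Lemma B.1,
$$a-b=\frac{y\theta_1-\theta_2}{1-y}\ge\frac{y\theta_1}2.$$
Choose $s=(y/18)^{2/\gamma}$, so that $\Gamma(s)\ge16/y$. Lemma B.1 gives $8\theta_1\le4\theta_1+4\theta_2/(ys)$. Hence $\theta_2\ge ys\,\theta_1=c_py^{k_p}\theta_1$.

Let $y\ge2$. Exchanging the columns preserves accretivity and gives $a=\theta_1$, $b\le2\theta_2/y$ and $c=\theta_2/y$. Choose $s$ with $\Gamma(s)=1$. Then $\theta_1\le(10+4/s)\theta_2/y$. $\square$

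## C Accretivity of matrix powers

We prove Theorem 4.3. Dilation preserves alignment and commutes with $f_k$. It therefore suffices to show that
$$\mathcal Q:=\langle G,f_k'(Z)[U]\rangle\ge0$$
for real symmetric $Z$ and symmetric aligned pairs $(G,U)$. In this appendix, accretivity refers to symmetric matrices.

We use the Daleckii–Krein formula [18, Theorem V.3.3]. For a $C^1$ function $f$, the derivative $f'(Z)$ acts in an eigenbasis of $Z$ as entrywise multiplication by the divided differences $(f(x_i)-f(x_j))/(x_i-x_j)$ at the eigenvalues. This map is self-adjoint, so the statements for $p$ and $p'$ are equivalent. The case $k=1$ is trivial.

### C.1 Lowering the exponent

**Lemma C.1.** *If $f_k$ is $p$-accretive, then so is $f_j$ for $1<j<k$.*

*Proof.* Pairing with a nonzero aligned $G$ shows that $\|U+f_k'(X)U\|_p\ge\|U\|_p$ for every $X$. Let $g=(\mathrm{id}+f_k)^{-1}$. Then $g'(Z)=(I+f_k'(g(Z)))^{-1}$ is a contraction. Hence $I-g'(Z/\tau)$ is $p$-accretive for every $\tau>0$.

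The scalar function $1-g'(x)$ is even, positive for $x\ne0$, and at most $\min(1,k|x|^{k-1})$. A change of variables therefore gives
$$\int_0^\infty(1-g'(x/\tau))\,\tau^{j-2}\,d\tau=c\,f_j'(x)$$
with $0<c<\infty$. Averaging over the segment from $x_i$ to $x_j$ gives the same identity for divided differences. Thus $f_j'(Z)$ is a positive mixture of accretive maps. $\square$

It remains to treat $k=3$, and $k=k_p$ under (3).

### C.2 The polynomial cases

**The cubic, for every $p$.** By Hölder's inequality and unitary invariance, the functions $\tau\mapsto\operatorname{Re}\operatorname{tr}(Ge^{i\tau Z}Ue^{\pm i\tau Z})$ are maximal at $0$. Their second derivatives give
$$\langle G,Z^2U\pm2ZUZ+UZ^2\rangle\ge0.$$
Combine these with weights $3/4$ and $1/4$ to get $\langle G,Z^2U+ZUZ+UZ^2\rangle\ge0$. Since $k_\infty=3$, this settles spectral descent.

**The quintic, for $p=4$.** We may take $G=U^3$. Then $\mathcal Q=2T+2A+B$, where
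$$T=\operatorname{tr}(Z^4U^4),\qquad A=\operatorname{tr}(Z^3UZU^3),\qquad B=\operatorname{tr}(Z^2UZ^2U^3).$$
Put $X=Z^2U^2$, $Y=ZUZU$, $W=UZ^2U$ and $\widetilde W=ZU^2Z$. Cyclicity and transposition give
$$\|X\|_2^2=T,\qquad\langle X,Y\rangle=A,\qquad\langle X,W\rangle=B,$$
$$\langle X,X^\top\rangle=\|W\|_2^2=\|\widetilde W\|_2^2,\qquad\langle X,Y^\top\rangle=\langle Y,W\rangle,\qquad\|Y\|_2^2=\langle W,\widetilde W\rangle.$$
Write $X_\pm=(X\pm X^\top)/2$, and similarly for $Y$. Expanding with these relations verifies that
$$\mathcal Q=\tfrac14\|X\|_2^2+\tfrac14\|Y_+\|_2^2+\tfrac12\|X_++Y_++W\|_2^2+\tfrac34\|2X_-+Y_-\|_2^2+\tfrac38\|W-\widetilde W\|_2^2\ge0.$$

### C.3 An analytic family

Let $2<p<\infty$, $k=k_p$ and $G=f_{p-1}(U)$. By continuity and homogeneity, we may assume that $Z$ and $U$ are invertible and that $\operatorname{tr}(|Z|^{k-1}|U|^p)=1$.

Let $x_i$ and $d_l$ be the eigenvalues of $Z$ and $U$. Let $O_{il}$ be the inner products between their orthonormal eigenvectors. Set $a_i=|x_i|^{k-1}$ and $\sigma_l=|d_l|^p$. To each quadruple $(i,j,l,l')$ attach
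$$u=\tfrac12\log\frac{a_i}{a_j},\quad\omega=\operatorname{sign}(x_ix_j),\quad v=\tfrac12\log\frac{\sigma_l}{\sigma_{l'}},\quad\chi=\operatorname{sign}(d_ld_{l'}).$$
Define the linear functional
$$\Lambda[K]=\sum_{i,j,l,l'}\sqrt{a_ia_j\sigma_l\sigma_{l'}}\;O_{il}O_{jl}O_{jl'}O_{il'}\;K(u,\omega,v,\chi).$$
It is invariant under $u\mapsto-u$ and under $v\mapsto-v$. Its definition treats $(u,\omega)$ and $(v,\chi)$ alike, so **both lemmas below also hold with these pairs exchanged**.

Put
$$c_z(u,\omega)=\frac{\cosh zu+\omega}{\sinh zu}.$$
Removable singularities at $u=0$ are filled by continuity. Since $x_i/x_j=\omega e^{\gamma u}$, the divided difference of $f_k$ equals
$$\frac{a_i+a_j}2+\frac{a_i-a_j}2\,\frac{x_i+x_j}{x_i-x_j}=\sqrt{a_ia_j}\,\big(\cosh u+\sinh u\;c_\gamma(u,\omega)\big).$$
Also $d_lf_{p-1}(d_{l'})=\chi\sqrt{\sigma_l\sigma_{l'}}\,e^{-\gamma v}$. Therefore
$$\mathcal Q=\Lambda\big[(\cosh u+\sinh u\;c_\gamma(u,\omega))\,\chi\cosh\gamma v\big].\tag{5}$$
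We will expand such kernels with the elementary identity
$$\sinh(su)\,c_z(u,\omega)=\cosh su+2\omega\cosh((s-z)u)+\frac{\sinh((s-z)u)+\omega\sinh((s-2z)u)}{\sinh zu}.\tag{6}$$

**Lemma C.2.** *Let $\epsilon$ be any of $1,\omega,\chi,\omega\chi$.*

*(i) For every function $\phi$, we have $\Lambda[\cosh u\;\phi(v,\chi)]=\phi(0,1)$.*

*(ii) For real $\tau$, both $\Lambda[\psi(u,\omega)e^{i\tau v}]$ and $\Lambda[\psi(u,\omega)\chi e^{i\tau v}]$ are positive functionals of $\psi$.*

*(iii) If $|\operatorname{Re}\mu|+|\operatorname{Re}\zeta|\le1$, then $|\Lambda[\epsilon\,e^{\mu u+\zeta v}]|\le1$.*

*(iv) For such $\mu,\zeta$, and for $z=w(1+ib)$ with $w>0$ and $b$ real,*
$$\Big|\Lambda\Big[\epsilon\,\frac{\sinh\mu u}{\sinh zu}\cosh\zeta v\Big]\Big|\le\frac{|\mu|}w(1+b^2).$$

*Proof.* (i) Use $\sqrt{a_ia_j}\cosh u=(a_i+a_j)/2$, the orthogonality of $O$, and the normalization $\sum_{i,l}a_i\sigma_lO_{il}^2=1$.

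(ii) Let $H_{ij}(z)=\sum_l\operatorname{sign}(d_l)\,\sigma_l^{(1+z)/2}O_{il}O_{jl}$. Then
$$\Lambda[\psi\,\chi e^{zv}]=\sum_{i,j}\sqrt{a_ia_j}\,H_{ij}(z)H_{ij}(-z)\,\psi(u,\omega).\tag{7}$$
For imaginary $z$, the product $H_{ij}(z)H_{ij}(-z)$ equals $|H_{ij}(z)|^2$. For the functional without $\chi$, omit the signs in $H_{ij}$.

(iii) Suppose that $\operatorname{Re}\zeta=0$. Replace $e^{\mu u}$ by $\cosh\mu u$, whose modulus is at most $\cosh u$, and apply (ii) and (i). The case $\operatorname{Re}\mu=0$ is symmetric.

Every other admissible pair of real parts lies on a segment joining these two cases. Apply the three-lines theorem along that segment. This is legitimate because the function is a finite exponential sum, and so is bounded on vertical strips.

(iv) We have
$$\frac{\sinh\mu u}{\sinh zu}=\mu\int_0^1\cosh(\lambda\mu u)\,d\lambda\cdot\frac\pi{4z^2}\int_{\mathbb R}\frac{e^{i\xi u}\,d\xi}{\cosh^2(\pi\xi/(2z))}.$$
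The second factor is the standard Fourier representation of $u/\sinh zu$, continued analytically to $\operatorname{Re}z>0$.

Write $\pi\xi/(2z)=A(1-ib)$, where $A=\pi\xi/(2w(1+b^2))$. Since $(1+b^2)\sin^2(Ab)\le b^2(A^2+1)\le b^2\cosh^2A$, we get
$$|\cosh(A-iAb)|^2=\cosh^2A-\sin^2(Ab)\ge\frac{\cosh^2A}{1+b^2}.$$
The measure in the second factor thus has total variation at most $(1+b^2)/w$. Now apply (iii). $\square$

**Lemma C.3.** *Let $V(u,\omega)$ be real, smooth and odd in $u$, with $uV\ge0$. Then*
$$\Phi(z)=\Lambda[V(u,\omega)\,c_z(u,\omega)\,\chi\cosh zv]$$
*is holomorphic for $\operatorname{Re}z>0$. Its real part is bounded below on $0<\operatorname{Re}z\le1$, and tends to zero at all but countably many points of the imaginary axis.*

*Proof.* Use (7) with $\psi=Vc_z$. Each value of $\psi$ is a nonnegative multiple of $\coth(z|u|/2)$, $\tanh(z|u|/2)$ or $1/z$. In the strip, these functions have nonnegative real part and are $O(1/\operatorname{Re}z)$. On the imaginary axis they are purely imaginary, away from countably many poles.

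The coefficient $H_{ij}(z)H_{ij}(-z)$ differs from its nonnegative value at $i\operatorname{Im}z$ by $O(\operatorname{Re}z)$, uniformly in $\operatorname{Im}z$. Both claims follow. $\square$

**Poisson integrals.** A harmonic function that is bounded below on a strip $0<\operatorname{Re}z<w$ dominates the Poisson integral of its almost-everywhere boundary values. Fix a real point $x\in(0,w)$ and put $\theta=x/w$. Harmonic measure at $x$ has two parts:

- On the left edge, its Fourier transform is $\sinh((w-x)u)/\sinh(wu)$.
- On the right edge, it has mass $\theta$. If points there are written as $w(1+ib)$, the normalized law of $b$ has characteristic function $\sinh(\theta\xi)/(\theta\sinh\xi)$.

Expanding the characteristic function gives
$$\mathbb Eb^2=\frac{1-\theta^2}3\le\frac13,\qquad\mathbb Eb^4=\frac{7-10\theta^2+3\theta^4}{15}\le\frac7{15}.\tag{8}$$

### C.4 Exponents near two

Let $\gamma\le1/7$, and take $V=\sinh u$ in Lemma C.3. By (5) and Lemma C.2(i), we have $\mathcal Q=1+\Phi(\gamma)$.

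On the line $z=\frac23(1+ib)$, both $1-z$ and $1-2z$ have real part of modulus $1/3$. Identity (6) and Lemma C.2 therefore give
$$\operatorname{Re}\Phi(z)\ge1-2-\tfrac32(|1-z|+|1-2z|)(1+b^2)\ge-1-\sqrt{1+10b^2}\,(1+b^2).$$
By Cauchy–Schwarz and (8),
$$\mathbb E\big[\sqrt{1+10b^2}\,(1+b^2)\big]\le\sqrt{\mathbb E[(1+10b^2)(1+b^2)]\;\mathbb E[1+b^2]}\le\frac{\sqrt{112}}3<\frac{11}3.$$
Apply the Poisson bound at $x=\gamma$ with $w=2/3$. The left edge contributes zero, so
$$\mathcal Q\ge1-\frac{3\gamma}2\cdot\frac{14}3=1-7\gamma\ge0.$$

### C.5 Large exponents

Let $\delta=1-\gamma\le1/24$. Define
$$\kappa=\Lambda[\omega\chi\cosh\delta u\cosh\gamma v],\qquad I_w=\Lambda\Big[\omega\chi\,\frac{\sinh((w-\delta)u)}{\sinh wu}\cosh\gamma v\Big].$$
By (5), (6) and Lemma C.2(iv),
$$\mathcal Q=2+2\kappa-I_\gamma+\Lambda\Big[\chi\,\frac{\sinh\delta u}{\sinh\gamma u}\cosh\gamma v\Big]\ge2+2\kappa-I_\gamma-\frac\delta\gamma.\tag{9}$$

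Bounding $\kappa$ and $I_\gamma$ separately would lose too much. We link them by using Lemma C.3 in the other pair of variables. Put $V(v,\chi)=\sinh v-\chi\sinh\gamma v$, which satisfies $vV\ge0$, and let
$$\Psi(z)=\Lambda\big[\omega\cosh zu\;\big(V(v,\chi)\,c_z(v,\chi)+\chi\cosh\gamma v\big)\big].$$
The real part of $\Psi$ is bounded below on $0<\operatorname{Re}z\le1/2$. We evaluate it at $\delta$ and on both edges.

**At the point $\delta$.** The addition formulas give $Vc_\delta=\cosh v+\chi\cosh\gamma v$. Hence $\Psi(\delta)=1+2\kappa$.

**On the left edge.** By Lemma C.3, the boundary value of $\operatorname{Re}\Psi$ at almost every $i\tau$ is $\Lambda[\omega\chi\cos\tau u\cosh\gamma v]$. Its contribution to the Poisson integral at $\delta$ is $I_{1/2}$.

**On the right edge.** Let $z=\frac12(1+ib)$. Apply (6) in $(v,\chi)$ with $s=1$ and with $s=\gamma$. The terms $\chi\cosh\gamma v$ cancel. What remains of the inner bracket is
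$$\cosh v+2\chi\cosh((1-z)v)-2\cosh((\gamma-z)v),$$
together with four signed quotients $\sinh\mu v/\sinh zv$, where $\mu\in\{1-z,\ 1-2z,\ \gamma-z,\ \gamma-2z\}$. Each such $\mu$ has $|\operatorname{Re}\mu|\le1/2$. Lemma C.2 yields
$$\operatorname{Re}\Psi(z)\ge1-4-2\big(\sqrt{1+b^2}+2|b|+\delta\big)(1+b^2).$$
Since $(\sqrt{1+b^2}+2|b|)^2\le3(1+3b^2)$, Cauchy–Schwarz and (8) give
$$\mathbb E\operatorname{Re}\Psi\ge-3-2\sqrt{224/15}-\tfrac83\delta\ge-11.$$

The right edge has mass $2\delta$, so the Poisson bound gives
$$1+2\kappa\ge I_{1/2}-22\delta.\tag{10}$$

Finally, harmonic measure on the left edge increases when the strip widens. The difference between the measures for widths $\gamma$ and $1/2$ is therefore positive, with mass $2\delta-\delta/\gamma$. Lemma C.2(iii) gives
$$|I_\gamma-I_{1/2}|\le2\delta-\delta/\gamma.$$
Combining this with (9) and (10), we obtain
$$\mathcal Q\ge1-24\delta\ge0.$$
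Together with Lemma C.1, this completes the proof of Theorem 4.3. $\square$
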